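\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Pa}{\mathrm{Pa}}
\newcommand{\Span}{\mathrm{span}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Risk}{\mathcal R}
\newcommand{\EmpRisk}{\widehat{\mathcal R}}
\newcommand{\Hlin}{\mathcal H}
\newcommand{\epsCtwo}{\varepsilon_{\mathrm{C2}}}
\newcommand{\Gpath}{\Gamma_{\mathrm{path}}}

\title{A Short Proof of Finite-Sample and Communication-Efficient\\
Networked Information Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

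\begin{document}

\maketitle

\begin{abstract}
\citet{bateni2026finite} prove population-risk guarantees for networks of
least-squares learners, each of which sees some of the features and
receives its parents' predictions, either in full or through a shared
sketch. We give a simpler proof of both guarantees.
First, we replace the block argument behind the known analyses of covered
paths by one potential vector, whose growth is controlled by the
Pythagorean theorem. The proof never searches for a good block and never
estimates the distance between two agents' predictions. It also gives the
optimal population rate \(O(M^2/D)\) on an \(M\)-covered path of depth
\(D\), which previously took a further induction on top of the block
argument.
Second, we derive the guarantees for both protocols in one calculation.
The hypotheses are unchanged, no constant is worse, and the bound holds at
every node of the path.
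\end{abstract}

\section{Introduction}
\label{sec:introduction}

When the features of a regression problem are spread over a network, an
agent learns about the features it lacks only through the predictions of
other agents. One would like to know when these predictions carry enough
information for some agent to compete with a centralized learner.

\citet{kearns2026networked} answer this question at the population level
for least squares on a directed acyclic graph. They show that a path of
\(D\) agents, on which any \(M\) consecutive agents jointly see every
feature, ends with excess risk \(O(M/\sqrt D)\).
\citet[Theorems~3.3 and~4.7]{bateni2026finite} prove the corresponding
guarantee for agents trained on \(m\) shared samples. They also show that
it survives when each message is compressed to \(k\) numbers by a public
sketch.

Both papers rest on a block argument. Risk is monotone along the path, so
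the pigeonhole principle gives a block of \(M\) agents over which it drops
little. A stability identity turns each drop into the squared distance
between consecutive predictions. The triangle and Cauchy--Schwarz
inequalities then bound the drift across the block. This makes the last
residual almost orthogonal to every feature, and a loss decomposition turns
that into a risk bound. To reach the optimal rate \(O(M^2/D)\),
\citet{bateni2026rates} run this whole argument inside an induction that
halves the path.

\paragraph{Finite-sample analysis.}
Our main contribution is a proof that avoids this chain of estimates. Let
\(u_t\) be the fitted vector of the \(t\)-th agent, \(y\) the label vector,
and \(g\) a linear comparator. We follow the vector
\[
    e_t=t(y-u_t)-h_t,
\]
where \(h_t\) is a bounded correction that records how long each feature
has gone unobserved. The component of \(e_t\) in the span of the agent's
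inputs comes only from \(h_t\). Its component orthogonal to that span is
the same as that of \(e_{t-1}+y-g\). Therefore
\[
    \norm{e_t}^2\le\bigl(\norm{e_{t-1}}+\norm{y-g}\bigr)^2+\norm{h_t}^2,
\]
and solving this recurrence proves the path theorem.

\paragraph{Shared-sketch protocol.}
To pass to population risk we follow \citet{bateni2026finite}. The
reduction to compressed data, the use of one subspace embedding, and the
control of coefficients through the sample covariance are theirs. We make
two small changes. We compare directly with the population benchmark, so
their two empirical benchmarks are not needed. We also bound the fitted
vector in sketch space. This gives a smaller coefficient radius and makes
the full-message theorem a special case of the sketched one. The resulting
proof uses only elementary linear algebra.

Section~\ref{sec:preliminaries} fixes the model.
Section~\ref{sec:finite-sample} proves the path theorem and states the
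full-message guarantee. Section~\ref{sec:sketching} proves the guarantee
for both protocols. The appendix contains two supplements on which these
proofs do not depend.

\subsection{Related Work}
\label{subsec:related-work}

The closest works are the three just discussed. The model and the block
argument are due to \citet{kearns2026networked}, and the theorems proved
here are due to \citet{bateni2026finite}. The rate \(M^2/D\) and a matching
lower bound are due to \citet{bateni2026rates}; see also
\citet{pal2026lower} for lower bounds under cyclic allocation.
\citet{bateni2026networks} let a designer choose the network, and obtain
excess risk \(O(1/D)\) on a path by allocating features greedily.

Our potential draws on ideas from other areas. Comparing the \(t\)-th
iterate with a step of size about \(1/t\) toward a comparator is the
standard analysis of relaxed greedy approximation
\citep{jones1992,devore1996,barron2008}. There the algorithm chooses its
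next dictionary element, whereas here the order of the features is imposed.
The \(\sqrt t\) growth of a vector with bounded orthogonal increments is
familiar from approachability and the perceptron
\citep{blackwell1956,novikoff1962}. The correction \(h_t\) resembles the
memory of postponed coordinate updates in sparsified gradient descent
\citep{stich2018}, although here it appears only in the analysis. We are
not aware of an earlier use of such a potential for networked aggregation.

\section{Preliminaries}
\label{sec:preliminaries}

Draw \(m\) independent examples from a distribution \(\mathcal D\) on
\(\mathbb R^d\times\mathbb R\). Collect their features in
\(X\in\mathbb R^{m\times d}\), with columns \(X_1,\ldots,X_d\), and their
labels in \(y\in\mathbb R^m\). A norm without a subscript is Euclidean. The
population and empirical risks of \(f_\beta(x)=\beta^\top x\) are
\[
    \Risk(f_\beta):=\mathbb E_{(x,y)\sim\mathcal D}
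        \bigl[(\beta^\top x-y)^2\bigr],
    \qquad
    \EmpRisk_m(f_\beta):=\frac1m\norm{y-X\beta}^2.
\]

\subsection{Network and finite-sample protocol}

Each vertex \(i\) of a directed acyclic graph is an agent with a feature
set \(S_i\subseteq[d]\) and a parent set \(\Pa(i)\). In the
\emph{full-message protocol}, agents act in topological order. Agent \(i\)
sends
\[
    u_i=X_{S_i}w_i+\sum_{j\in\Pa(i)}v_{ij}u_j,
\]
where \(w_i,v_i\) are any coefficients minimizing \(\norm{y-u_i}\). Its
predictor is
\(\widehat f_i(x)=w_i^\top x_{S_i}+\sum_{j\in\Pa(i)}v_{ij}\widehat f_j(x)\).

Fix a directed path and number its agents \(1,\ldots,D\). Let \(L_t\) be
the span of all inputs of agent \(t\), including messages from parents off
the path. Write \(\Pi_t\) and \(\Pi_t^\perp\) for the orthogonal
projections onto \(L_t\) and \(L_t^\perp\). With \(u_0:=0\), the definition
of the protocol gives
\begin{equation}
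\label{eq:protocol}
    u_t=\Pi_ty,
    \qquad
    u_{t-1}\in L_t,
    \qquad
    X_\ell\in L_t\quad\text{for all }\ell\in S_t.
\end{equation}

\subsection{Coverage}

\begin{assumption}[\(M\)-coverage]
\label{ass:coverage}
The integer \(M\) satisfies \(1\le M\le D\), and
\(S_i\cup\cdots\cup S_{i+M-1}=[d]\) whenever \(1\le i\le D-M+1\).
\end{assumption}

Put \(K:=\lfloor D/M\rfloor\). \citet{bateni2026finite} state their
theorems under Assumption~\ref{ass:coverage}, and remark that coverage of
\(K\) disjoint blocks is enough. Appendix~\ref{app:disjoint} recovers this
variant with the same constants.

\subsection{All-columns benchmark}

Let \(\Hlin_\Lambda:=\{f_\beta:\norm{\beta}_1\le\Lambda\}\). For a fixed
\(A>0\), the benchmark \(f_A^*=f_{\beta_A^*}\) is a minimizer of \(\Risk\)
over \(\Hlin_A\).

\begin{assumption}[Boundedness and covariance]
\label{ass:bounded}
For \((x,y)\sim\mathcal D\), almost surely
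\(\norm{x}_\infty\le X_{\max}\) and \(|y|\le Y_{\max}\). Moreover,
\(\lambda_{\min}(\mathbb E[xx^\top])\ge\lambda_0>0\).
\end{assumption}

The theorems of \citet{bateni2026finite} are stated on a covariance event
and a uniform-convergence event:
\begin{gather}
    \lambda_{\min}(m^{-1}X^\top X)\ge\lambda_0/2,
    \tag{C}\label{eq:C}\\
    |\Risk(f)-\EmpRisk_m(f)|\le\eta
    \quad\text{for all }f\in\Hlin_\Lambda.
    \tag{U}\label{eq:U}
\end{gather}
We allow any \(\eta\ge0\). Their choice, with universal constants \(C,C'\),
is
\[
    \eta=\epsCtwo(m,d,\Lambda,\delta)
    :=C(\Lambda X_{\max}+Y_{\max})\Lambda X_{\max}\sqrt{\frac{\log(2d)}{m}}
    +(\Lambda X_{\max}+Y_{\max})^2\sqrt{\frac{\log(C'/\delta)}{2m}}.
\]

\section{Finite-sample analysis}
\label{sec:finite-sample}

We begin with the path theorem and then state the guarantee it yields. The
path theorem is deterministic and holds for any data matrix and label
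vector, so it will also apply to compressed data.

\begin{theorem}[Path theorem]
\label{thm:path}
Suppose that \eqref{eq:protocol} and Assumption~\ref{ass:coverage} hold.
Let \(\beta\in\mathbb R^d\) and
\(B:=\sum_\ell|\beta_\ell|\norm{X_\ell}\). Then, for every \(t\in[D]\),
\begin{align}
\label{eq:path-root}
    \norm{y-u_t}&\le\norm{y-X\beta}+\frac{(M-1)B}{\sqrt t},\\
\label{eq:path-square}
    \norm{y-u_t}^2&\le\norm{y-X\beta}^2+\frac{2(M-1)B\norm{y}}{\sqrt t}.
\end{align}
\end{theorem}

To motivate the proof, write \(g=X\beta\). An agent that saw every feature
could output \(((t-1)u_{t-1}+g)/t\), which adds one copy of \(g\) to a
running total. An actual agent can add only the terms \(\beta_\ell X_\ell\)
that it sees. We let every other term wait until its feature is next
observed. Up to centering, the vector \(h_t\) below is the sum of the
waiting terms, and coverage keeps it bounded.

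\begin{proof}
Put \(g:=X\beta\), \(\rho:=\norm{y-g}\) and \(H:=(M-1)B/2\). Define the
\emph{age} of feature \(\ell\) by \(a_0(\ell):=0\) and
\[
    a_t(\ell):=
    \begin{cases}
        0 & \text{if }\ell\in S_t,\\
        a_{t-1}(\ell)+1 & \text{otherwise.}
    \end{cases}
\]
For \(0\le t\le D\), set
\[
    h_t:=\sum_{\ell=1}^d\Bigl(a_t(\ell)-\frac{M-1}{2}\Bigr)\beta_\ell X_\ell,
    \qquad
    e_t:=t(y-u_t)-h_t.
\]
Coverage says that \(0\le a_t(\ell)\le M-1\), so \(\norm{h_t}\le H\).

Let \(t\ge1\). In \(g+h_{t-1}-h_t\), every term with \(\ell\notin S_t\)
cancels. Hence, by \eqref{eq:protocol},
\[
    e_t-(e_{t-1}+y-g)=(t-1)u_{t-1}-tu_t+(g+h_{t-1}-h_t)\in L_t.
\]
Together with \(y-u_t\perp L_t\), this identifies the two components of
\(e_t\):
\[
    \Pi_t^\perp e_t=\Pi_t^\perp(e_{t-1}+y-g),
    \qquad
    \Pi_te_t=-\Pi_th_t.
\]
The Pythagorean theorem now gives
\[
    \norm{e_t}^2\le(\norm{e_{t-1}}+\rho)^2+H^2.
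\]
Since \(\norm{e_0}\le H\) and
\((t\rho+H\sqrt t)^2+H^2\le(t\rho+H\sqrt{t+1})^2\), induction yields
\(\norm{e_t}\le t\rho+H\sqrt{t+1}\). Therefore
\begin{equation}
\label{eq:last-step}
    t\norm{y-u_t}
    =\norm{\Pi_t^\perp(e_t+h_t)}
    \le\norm{e_{t-1}}+\rho+H
    \le t\rho+H(\sqrt t+1).
\end{equation}
As \(\sqrt t+1\le2\sqrt t\), this proves \eqref{eq:path-root}. Finally,
\(r:=\norm{y-u_t}\) satisfies \(r^2-\rho^2\le2r(r-\rho)\) and
\(0\le r\le\norm{y}\), so \eqref{eq:path-square} follows from
\eqref{eq:path-root}.
\end{proof}

Our aggregation term at node \(t\) and the term of
\citet{bateni2026finite} are, respectively,
\[
    \Gamma_t:=2AX_{\max}Y_{\max}\frac{M-1}{\sqrt t},
    \qquad
    \Gpath:=2AX_{\max}Y_{\max}\sqrt{\frac MK}.
\]
Since \(M/\sqrt{KM}=\sqrt{M/K}\), we have
\begin{equation}
\label{eq:gamma}
    \Gamma_t\le\Gpath\qquad\text{for all }t\ge KM.
\end{equation}

\begin{theorem}[Full-message protocol]
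\label{thm:full}
Suppose that Assumptions~\ref{ass:coverage} and~\ref{ass:bounded} hold, and
let \(\Lambda\ge\max\{A,\sqrt{2d/\lambda_0}\,Y_{\max}\}\). On the events
\eqref{eq:C} and \eqref{eq:U}, every \(t\in[D]\) satisfies
\[
    \Risk(\widehat f_t)\le\Risk(f_A^*)+\Gamma_t+2\eta.
\]
\end{theorem}

By \eqref{eq:gamma}, the bound holds with \(\Gpath\) at the block endpoint
\(b^*=KM\) and at all later nodes. For
\(\eta=\epsCtwo(m,d,\Lambda,\delta)\), this is Theorem~3.3 of
\citet{bateni2026finite}. It needs no separate proof, because it is the
case \(S=I_m\), \(\varepsilon=0\) of Theorem~\ref{thm:sketch} below.

\begin{remark}[The optimal population rate]
\label{rem:population}
The proof of Theorem~\ref{thm:path} applies unchanged in
\(L^2(\mathcal D)\), where agent \(t\) computes a population least-squares
predictor \(f_t\). Let \(f^*=f_{\beta^*}\) be the projection of the label
onto the span of all features. Each \(L_t\) lies in this span, so
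\(f_t=\Pi_tf^*\). Applying \eqref{eq:path-root} with \(f^*\) as both label
and comparator gives
\[
    \Risk(f_D)-\Risk(f^*)
    =\norm{f^*-f_D}_{L^2}^2
    \le\norm{\beta^*}_1^2\,\max_\ell\mathbb E[x_\ell^2]\,\frac{(M-1)^2}{D}.
\]
This recovers the upper bound of \citet[Theorem~1]{bateni2026rates}.
\end{remark}

\section{Shared-sketch protocol}
\label{sec:sketching}

We now apply the path theorem to compressed data and pass to population
risk.

\subsection{Protocol and subspace embeddings}

Let \(S\in\mathbb R^{k\times m}\) be a public matrix. The
\emph{shared-sketch protocol} is the full-message protocol run on
\((SX,Sy)\) in place of \((X,y)\), so each message has \(k\) entries. We
write \(\widetilde f_i\) for the resulting predictor of agent \(i\).
Messages and predictors are built by the same linear recursion. Hence, by
induction in topological order, there is
\(\widetilde\beta_i\in\mathbb R^d\) such that
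\(\widetilde f_i=f_{\widetilde\beta_i}\) and agent \(i\) sends
\(SX\widetilde\beta_i\).

\begin{definition}[Subspace embedding]
Let \(\varepsilon\in[0,1)\) and \(V:=\Span\{X_1,\ldots,X_d,y\}\). We call
\(S\) an \emph{\((\varepsilon,V)\)-embedding} if
\begin{equation}
    (1-\varepsilon)\norm{v}^2\le\norm{Sv}^2\le(1+\varepsilon)\norm{v}^2
    \quad\text{for all }v\in V.
    \tag{E}\label{eq:E}
\end{equation}
\end{definition}

\subsection{Main guarantee}

\begin{theorem}[Shared-sketch protocol]
\label{thm:sketch}
Suppose that Assumptions~\ref{ass:coverage} and~\ref{ass:bounded} hold. Let
\(\varepsilon\in[0,1)\), \(\kappa:=(1+\varepsilon)/(1-\varepsilon)\), and
\(\Lambda\ge\max\{A,\sqrt{2\kappa d/\lambda_0}\,Y_{\max}\}\). On the events
\eqref{eq:E}, \eqref{eq:C} and \eqref{eq:U}, every \(t\in[D]\) satisfies
\[
    \Risk(\widetilde f_t)
    \le\frac{1+\varepsilon}{1-\varepsilon}\,\Risk(f_A^*)
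    +\frac{1+\varepsilon}{1-\varepsilon}\,\Gamma_t
    +\frac{2}{1-\varepsilon}\,\eta.
\]
In particular, the bound holds with \(\Gpath\) in place of \(\Gamma_t\) at
the block endpoint \(b^*=KM\) and at all later nodes.
\end{theorem}

The radius used by \citet{bateni2026finite} is
\(\Lambda=\max\{A,(1+\sqrt\kappa)\sqrt{2d/\lambda_0}\,Y_{\max}\}\), which
meets our condition. Taking this radius and
\(\eta=\epsCtwo(m,d,\Lambda,\delta)\) gives their Theorem~4.7.

\begin{proof}
By boundedness and \eqref{eq:E},
\[
    \norm{SX_\ell}\le\sqrt{(1+\varepsilon)m}\,X_{\max},
    \qquad
    \norm{Sy}\le\sqrt{(1+\varepsilon)m}\,Y_{\max}.
\]
Thus \eqref{eq:path-square}, applied to \((SX,Sy)\) with
\(\beta=\beta_A^*\), gives
\[
    \norm{S(y-X\widetilde\beta_t)}^2
    \le\norm{S(y-X\beta_A^*)}^2+(1+\varepsilon)m\Gamma_t.
\]
Both residuals lie in \(V\), so \eqref{eq:E} turns this into
\(\EmpRisk_m(\widetilde f_t)\le\kappa\bigl(\EmpRisk_m(f_A^*)+\Gamma_t\bigr)\).

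The message \(SX\widetilde\beta_t\) is an orthogonal projection of \(Sy\).
Hence \(\norm{\cdot}_1\le\sqrt d\,\norm{\cdot}\), \eqref{eq:C} and
\eqref{eq:E} give
\[
    \frac{\lambda_0}{2d}\norm{\widetilde\beta_t}_1^2
    \le\frac{\norm{X\widetilde\beta_t}^2}{m}
    \le\frac{\norm{SX\widetilde\beta_t}^2}{(1-\varepsilon)m}
    \le\frac{\norm{Sy}^2}{(1-\varepsilon)m}
    \le\kappa Y_{\max}^2.
\]
So \(\widetilde f_t\) and \(f_A^*\) both belong to \(\Hlin_\Lambda\).
Applying \eqref{eq:U} to each of them,
\[
    \Risk(\widetilde f_t)
    \le\kappa\bigl(\Risk(f_A^*)+\eta+\Gamma_t\bigr)+\eta.
\]
This is the stated bound, since \(\kappa+1=2/(1-\varepsilon)\). The last
assertion follows from \eqref{eq:gamma}.
\end{proof}

Standard concentration results bound the probability of the three events.
They give the following consequence, proved in
Appendix~\ref{app:probability}.

\begin{corollary}[Gaussian sketches]
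\label{cor:gaussian}
In the setting of Theorem~\ref{thm:sketch}, let
\(\varepsilon,\delta,\delta_{\mathrm{ose}}\in(0,1)\). Draw \(S\)
independently of the sample, with independent \(N(0,1/k)\) entries. There
is a universal constant \(C_{\mathrm{ose}}\) for which
\(k\ge C_{\mathrm{ose}}(d+1+\log(1/\delta_{\mathrm{ose}}))/\varepsilon^2\)
ensures that the conclusion holds with
\(\eta=\epsCtwo(m,d,\Lambda,\delta)\), except with probability at most
\[
    \delta+\delta_{\mathrm{ose}}
    +d\exp\Bigl(-\frac{m\lambda_0}{8dX_{\max}^2}\Bigr).
\]
\end{corollary}

\appendix

\section{Deferred proofs}

\subsection{Coverage of disjoint blocks}
\label{app:disjoint}

Suppose only that each block \(\{(q-1)M+1,\ldots,qM\}\), \(q\in[K]\), sees
every feature, and put \(T:=KM\). Up to time \(T\), every age is at most
\(2M-2\). The proof of Theorem~\ref{thm:path} uses coverage only to bound
the ages, so it applies with \(2M-1\) in place of \(M\). Then
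\(H=(M-1)B\), and \eqref{eq:last-step} gives
\[
    \norm{y-u_T}\le\rho+\frac{(M-1)B}{\sqrt T}\Bigl(1+\frac1{\sqrt T}\Bigr).
\]
If \(\sqrt T\ge M\), the right side is at most \(\rho+MB/\sqrt T\). If
\(\sqrt T<M\), the same bound follows from
\(\norm{y-u_T}\le\norm{y}\le\rho+B\). It passes to all later nodes, because
\(u_{t-1}\in L_t\) implies \(\norm{y-u_t}\le\norm{y-u_{t-1}}\).

Thus \eqref{eq:path-root}, and with it \eqref{eq:path-square}, holds for
\(t\ge KM\) with \(\sqrt{M/K}\) in place of \((M-1)/\sqrt t\). The proof of
Theorem~\ref{thm:sketch} then gives both guarantees at these nodes, with
aggregation term \(\Gpath\).

\subsection{Proof of the Gaussian corollary}
\label{app:probability}

\begin{proof}[Proof of Corollary~\ref{cor:gaussian}]
We use one published bound for each event.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item A \(k\times m\) matrix with independent \(N(0,1/k)\) entries
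preserves squared norms on a fixed \(r\)-dimensional subspace up to factors
\(1\pm\varepsilon\), with probability at least \(1-\delta_{\mathrm{ose}}\),
once
\(k\ge C_{\mathrm{ose}}(r+\log(1/\delta_{\mathrm{ose}}))/\varepsilon^2\)
\citep[Section~2.1]{woodruff2014}. Given the sample, \(V\) is fixed and
\(\dim V\le d+1\). So \eqref{eq:E} fails with probability at most
\(\delta_{\mathrm{ose}}\).

\item Let \(Z\) be a sum of independent positive semidefinite \(d\times d\)
matrices, each of operator norm at most \(R\), with
\(\lambda_{\min}(\mathbb EZ)\ge\mu\). Then
\(\Pr[\lambda_{\min}(Z)\le\mu/2]\le de^{-\mu/(8R)}\)
\citep[Theorem~1.1]{tropp2012}. Take \(Z=X^\top X\), \(R=dX_{\max}^2\) and
\(\mu=m\lambda_0\). Then \eqref{eq:C} fails with probability at most
\(d\exp(-m\lambda_0/(8dX_{\max}^2))\).

\item If \(\norm{x}_\infty\le X_{\max}\) and \(|y|\le Y_{\max}\), then
\eqref{eq:U} holds with \(\eta=\epsCtwo(m,d,\Lambda,\delta)\) with
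probability at least \(1-\delta\). This is the generalization bound of
\citet[Theorem~C.2 and its proof]{kearns2026networked}, in the form quoted
by \citet{bateni2026finite}.
\end{enumerate}
A union bound and Theorem~\ref{thm:sketch} complete the proof.
\end{proof}

\end{document}
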